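# Fatou-type theorems for the hybrid net of two nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S,T$ be nonexpansive self-mappings of a closed convex set. We study the hybrid net $\{x_{s,t}\}$ of Lu, Xu and Yin as $(s,t)\to(\sigma,0)$, where $0<\sigma<1$ and $\sigma S+(1-\sigma)T$ has a fixed point. In a reflexive Banach space with a weakly continuous duality mapping, the net converges strongly under the condition $|s-\sigma|=O(t)$ for all but countably many such $\sigma$. In a Hilbert space, $|s-\sigma|^2=O(t)$ suffices for almost every such $\sigma$. In the plane $\ell_p^2$, $1<p<\infty$, the corresponding exponent is $\min\{p,2\}$. Each condition is best possible for its class of spaces. In the last two settings we also obtain sharp Hausdorff measure estimates for the intermediate exponents. Among the sequence spaces $\ell_p$, $1<p<\infty$, the exponent $2$ is valid only for $p=2$.

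**MSC:** 47H09; 47H06; 47J06; 28A78

**Keywords:** hybrid method; nonexpansive mapping; duality mapping; tangential limit; Hausdorff measure

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with normalized duality mapping $J$. Let $S,T:C\to C$ be nonexpansive and let $f:C\to C$ be a contraction. The hybrid net is defined by

$$x_{s,t}=s\big[tf(x_{s,t})+(1-t)Sx_{s,t}\big]+(1-s)Tx_{s,t},\qquad s,t\in(0,1).\tag{1}$$

Following a related scheme of Moudafi and Maingé [1], Lu, Xu and Yin [2] introduced (1) in Hilbert spaces to solve the variational inequality (VI)

$$x^*\in\operatorname{Fix}(T),\qquad\langle(I-S)x^*,J(x-x^*)\rangle\ge0,\quad\forall x\in\operatorname{Fix}(T).\tag{2}$$

Wang and Xu [3] treated reflexive spaces with a weakly continuous duality mapping. Their theorem states that, if the solution set $\Omega$ of (2) is nonempty, then $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ exists and solves

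$$x^*\in\Omega,\qquad\langle(I-f)x^*,J(x-x^*)\rangle\ge0,\quad\forall x\in\Omega.\tag{3}$$

For the scheme of [1], Cianciaruso *et al.* [4] showed that the joint limit at $(0,0)$ need not exist.

The theorem of Wang and Xu describes the side $s=0$ of the parameter square. On the side $t=0$, equation (1) becomes the fixed point problem for $T_\sigma=\sigma S+(1-\sigma)T$. (For the fixed point sets of such averages of resolvents, see [5].) In fact, $x=x_{s,t}$ solves

$$(I-T_\mu)x+\tau(I-f)x=0,\qquad\mu=\frac{s(1-t)}{1-st},\quad\tau=\frac{st}{1-st}.\tag{4}$$

Near $(\sigma,0)$, the net is therefore a Browder–Tikhonov regularization [6, 7] of $T_\sigma$, with an error of order $|\mu-\sigma|$ in the operator. The standard convergence theory requires this error to be $o(\tau)$ (see [8]), which permits only one direction of approach. At a prescribed $\sigma$, even $O(\tau)$ is insufficient.

This leads to the following question: at a *typical* weight $\sigma$, how tangentially may $(s,t)$ approach $(\sigma,0)$ without destroying convergence?

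The answer depends on the space. For weights $\sigma\in(0,1)$ with $\operatorname{Fix}(T_\sigma)\ne\emptyset$, Theorems 3.1 and 3.2 give strong convergence as follows, where $0<\theta\le1$ and $\mathcal H^\theta$ is Hausdorff measure.

| Space | Approach | Exceptional weights |
|---|---|---|
| Reflexive, with a weakly continuous duality mapping | $\lvert s-\sigma\rvert=O(t)$ | countable |
| Hilbert | $\lvert s-\sigma\rvert^{1+\theta}=O(t)$ | $\mathcal H^\theta$-null |
| The plane $\ell_p^2$, $1<p<\infty$ | $\lvert s-\sigma\rvert^{1+\theta\min\{p-1,1\}}=O(t)$ | $\mathcal H^\theta$-null |

We assume no boundedness, differentiability or error bound for the data. Theorem 3.3 shows that each row is sharp for its class of spaces.

Our models are the theorems of Fatou [9] and Littlewood [10] on bounded analytic functions, and the tangential theorems of Nagel, Rudin and Shapiro [11]. The proofs here rest on accretivity and use no integral representation.

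## 2 Preliminaries

Throughout, $E$ is reflexive and has a weakly continuous duality mapping. That is, for some gauge $\varphi$, the mapping given by $J_\varphi(0)=0$ and $J_\varphi(x)=\varphi(\|x\|)\|x\|^{-1}J(x)$ is single valued and weak-to-weak* sequentially continuous. Hilbert spaces, smooth finite-dimensional spaces and the spaces $\ell_p$, $1<p<\infty$, are examples. Since $J_\varphi(x)$ is a positive multiple of $J(x)$, homogeneous inequalities may be written with either mapping.

Put

$$D=S-T,\qquad G=I-f,\qquad F_\sigma=\operatorname{Fix}(T_\sigma),\qquad\Lambda=\{\sigma\in(0,1):F_\sigma\ne\emptyset\}.$$

Each $I-T_\sigma$ is accretive. If $\rho<1$ is the contraction constant of $f$, then

$$\langle Gx-Gy,J(x-y)\rangle\ge(1-\rho)\|x-y\|^2.\tag{5}$$

An *approach function* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(r)=O(r)$ as $r\to0$. A sequence $(s_n,t_n)\to(\sigma,0)$ in $(0,1)^2$ is *$\psi$-admissible* if

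$$\psi(|s_n-\sigma|)=O(t_n).$$

It is *nontangential* if $|s_n-\sigma|=O(t_n)$, in which case it is admissible for every $\psi$.

The *exceptional set* $\mathcal E(\psi)$ consists of those $\sigma\in\Lambda$ for which $\{x_{s_n,t_n}\}$ fails to converge in norm along some $\psi$-admissible sequence. For $\psi(r)=r^\gamma$, $\gamma\ge1$, we write $\mathcal E_\gamma$.

**Remark 2.1** The substitution in (4) is a homeomorphism of $(0,1)^2$ onto $(0,1)\times(0,\infty)$, with inverse $s=(\mu+\tau)/(1+\tau)$, $t=\tau/(\mu+\tau)$. We write $u(\mu,\tau)=x_{s,t}$. By the contraction principle, $u$ is continuous.

We have $0<s-\mu<\tau$, and $\tau/t\to\sigma$ as $(s,t)\to(\sigma,0)$. Hence, for $\sigma\in(0,1)$ and $\gamma\ge1$, the conditions $|s-\sigma|^\gamma=O(t)$ and $|\mu-\sigma|^\gamma=O(\tau)$ are equivalent.

**Lemma 2.1** *Let $z\in F_\nu$, and suppose that $(I-T_\mu)x+\tau Gx=0$ with $\tau\ge0$. Then*

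$$\tau\langle Gx,J(x-z)\rangle\le(\mu-\nu)\langle Dz,J(x-z)\rangle.\tag{6}$$

*If $\tau>0$, then also*

$$(1-\rho)\|x-z\|\le\|Gz\|+\frac{|\mu-\nu|}{\tau}\|Dz\|.\tag{7}$$

*Proof* Since $(I-T_\mu)z=(\nu-\mu)Dz$, inequality (6) expresses the accretivity of $I-T_\mu$. Combining it with (5) gives (7). □

The next lemma is the usual demiclosedness and viscosity argument (compare [6, 7]). We include its proof.

**Lemma 2.2** *Let $\sigma\in(0,1)$.*

(i) *If $(\mu_n,\tau_n)\to(\sigma,0)$ and $x_n=u(\mu_n,\tau_n)\rightharpoonup y$, then $y\in F_\sigma$.*

(ii) *If $\sigma\in\Lambda$, then $u(\sigma,\tau)$ converges in norm, as $\tau\to0$, to the unique solution of*

$$z_\sigma\in F_\sigma,\qquad\langle Gz_\sigma,J(y-z_\sigma)\rangle\ge0,\quad\forall y\in F_\sigma.\tag{8}$$

*Proof* (i) Put $A=I-T_\sigma$. Then $Ax_n=(\mu_n-\sigma)Dx_n-\tau_nGx_n\to0$. Accretivity and weak continuity give $\langle Aw,J_\varphi(y-w)\rangle\le0$ for all $w\in C$. For $w=y-\varepsilon Ay$, $0<\varepsilon<1$, this yields $\langle Aw,J(Ay)\rangle\le0$. Letting $\varepsilon\to0$ gives $Ay=0$.

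(ii) Let $\tau_n\to0$ and $x_n=u(\sigma,\tau_n)$. By (7) and (i), we may pass to a subsequence with $x_n\rightharpoonup z\in F_\sigma$. By (6), $\langle Gx_n,J_\varphi(x_n-y)\rangle\le0$ for all $y\in F_\sigma$. Taking $y=z$ and using (5), we obtain

$$(1-\rho)\|x_n-z\|\varphi(\|x_n-z\|)\le-\langle Gz,J_\varphi(x_n-z)\rangle\to0.$$

Thus $x_n\to z$, and $z$ solves (8). The solution of (8) is unique by (5), so the whole net converges. □

By (i), $\|x_{s,t}\|\to\infty$ as $(s,t)\to(\sigma,0)$ whenever $\sigma\in(0,1)\setminus\Lambda$. In particular, $\Lambda=(0,1)$ if $C$ is bounded. By (ii) and interlacing of sequences, if $\sigma\in\Lambda\setminus\mathcal E(\psi)$, then the limit along every $\psi$-admissible sequence is $z_\sigma$.

The rest of this section is needed only for the examples. Let $X_p$ be $\mathbb R^2$ with the usual $\ell_p$ norm if $1<p\le2$, and with the norm

$$\|(\xi,\eta)\|=\big(\tfrac12|\xi+\eta|^p+\tfrac12|\xi-\eta|^p\big)^{1/p}$$

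if $2<p<\infty$. In both cases $X_p$ is isometric to $\ell_p^2$, the coordinate vectors have norm one, and $\eta\mapsto-\eta$ is an isometry.

For $0<h\le1$, the functional $J(1,\pm h)$ is a positive multiple of $(1,\pm k(h))$, where

$$k(h)=h^{p-1}\quad(p\le2),\qquad k(h)=\frac{(1+h)^{p-1}-(1-h)^{p-1}}{(1+h)^{p-1}+(1-h)^{p-1}}\quad(p>2).$$

Consequently,

$$h^{\min\{p-1,1\}}\le k(h)\le1.\tag{9}$$

**Lemma 2.3** *Let $I_n=(c_n-\delta_n,c_n+\delta_n)$ be finitely or countably many disjoint subintervals of $(0,1)$. Let $\beta,h_n>0$ satisfy $2\beta\delta_n\le h_n$ and $\beta+4\sum h_n\le1$. Then there are $H\in[\beta,\beta+4\sum h_n]$ and nonexpansive self-mappings $T$ and $S=T+(0,\beta)$ of $Q=[0,1]\times[0,H]\subset X_p$, with $T0=0$, such that the following hold for $f=0$.*

(i) *If $\sigma\in(0,1)\setminus\bigcup I_n$, then $F_\sigma$ contains a point $(0,\eta)$, and $u(\sigma+\tau\eta/\beta,\tau)=(0,\eta)$ for all small $\tau>0$.*

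(ii) *For each $n$ there is $\mu_n\in I_n$ such that $u(\mu_n,\beta\delta_nk(h_n))$ has first coordinate $1/2$.*

*Proof* Let $w=2h_n/\delta_n$ on $I_n$ and $w=\beta$ elsewhere, so that $w\ge\beta$. Put

$$Y(\sigma)=\int_0^\sigma w,\qquad H=Y(1),\qquad\eta_n=Y(c_n),\qquad k_n=k(h_n).$$

Then $Y(I_n)=(\eta_n-2h_n,\eta_n+2h_n)$. Define $A_0(\xi,\eta)=(0,\beta Y^{-1}(\eta))$ on $Q$. Since $\beta Y^{-1}$ is nondecreasing and $1$-Lipschitz, $I-A_0$ is nonexpansive.

Let $\chi(r)=\max\{-1,\min\{r,1\}\}$. On the strip $[0,1]\times Y(I_n)$ define

$$A(\xi,\eta)=(0,\beta c_n)+\frac{\beta\delta_n}{2}\sum_\pm\chi\Big(\frac{\eta-\eta_n}{h_n}\pm(1-\xi)\Big)(\mp k_n,1).\tag{10}$$

Outside these strips put $A=A_0$. The two formulas agree on the horizontal edges of each strip. Let $T=I-A$.

Up to a constant, $T$ is on the $n$th strip the average of the two mappings

$$R_\pm(\xi,\eta)=(\xi,\eta)-\beta\delta_n\chi\Big(\frac{\eta-\eta_n}{h_n}\pm(1-\xi)\Big)(\mp k_n,1).$$

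For $v_\pm=(1,\pm h_n)$ and $d=(d_1,d_2)$, the projection

$$P_\pm d=\frac{\langle d,Jv_\pm\rangle}{\|v_\pm\|^2}\,v_\pm=d-\frac{d_2\mp h_nd_1}{1+h_nk_n}(\mp k_n,1)$$

has norm one. The function $\chi$ is nondecreasing and $1$-Lipschitz, and $\beta\delta_n(1+h_nk_n)\le h_n$. Therefore $R_\pm x-R_\pm x'$ is a convex combination of $x-x'$ and $P_\pm(x-x')$, and $T$ is nonexpansive on each closed strip.

If $A_0$ is modified on only finitely many strips, nonexpansiveness on $Q$ follows by cutting segments at their edges. The general case follows by a pointwise limit.

The same argument shows that the second coordinate of $A$ is $1$-Lipschitz in $\eta$. Hence the second coordinate of $T$ is nondecreasing in $\eta$, and it runs from $0$ to $H-\beta$. The first coordinate of $A$ lies in $[-(1-\xi),0]$. Thus $T$ and $S$ map $Q$ into itself.

Equation (4) now reads $Ax+\tau x=(0,\beta\mu)$. Taking $x=(0,Y(\sigma))$ proves (i). Finally,

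$$A(\tfrac12,\eta_n)=(-\tfrac12\beta\delta_nk_n,\ \beta c_n),$$

which proves (ii) with $\mu_n=c_n+\delta_nk_n\eta_n\in I_n$. □

## 3 Main results

We begin with nontangential approach in the spaces considered in [3].

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space with a weakly continuous duality mapping. Let $S,T:C\to C$ be nonexpansive and let $f:C\to C$ be a contraction. There is a countable set $N\subset\Lambda$ such that, for every $\sigma\in\Lambda\setminus N$,*

$$\langle Dz_\sigma,J(y-z_\sigma)\rangle=0,\quad\forall y\in F_\sigma,\tag{11}$$

*and $x_{s,t}\to z_\sigma$ in norm as $(s,t)\to(\sigma,0)$ nontangentially. In particular, $\mathcal E_1$ is countable.*

*Proof* Step 1. Construction of $N$.

We use the countability argument behind Young's theorem on one-sided limits [12]. The set $\{z_\sigma:\sigma\in\Lambda\}$ lies in the closure of the range of the continuous mapping $u$, so it has a countable base $\mathcal U$.

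Suppose that $(\sigma,z_\sigma)$ is not a limit of points $(\nu,z_\nu)$ with $\nu>\sigma$. Then, for some $U\in\mathcal U$ and some rational $q>\sigma$,

$$\sigma=\max\{\nu\in\Lambda:\nu<q,\ z_\nu\in U\}.$$

There are only countably many such $\sigma$. The same holds on the left. Let $N$ be the union of these two countable sets, and fix $\sigma\in\Lambda\setminus N$.

Step 2. Proof of (11).

For $y\in F_\sigma$ and $\nu\in\Lambda$, inequality (6) with $\tau=0$ gives

$$(\sigma-\nu)\langle Dz_\nu,J_\varphi(y-z_\nu)\rangle\ge0.$$

Divide by $|\sigma-\nu|$ and let $(\nu,z_\nu)\to(\sigma,z_\sigma)$ from each side. This gives (11).

Step 3. Convergence.

Let $x_n=u(\mu_n,\tau_n)$, where $\tau_n\to0$ and $|\mu_n-\sigma|\le c\tau_n$. By (7) and Lemma 2.2, every subsequence has a further subsequence converging weakly to some $y\in F_\sigma$. By (5) and (6), with $z=z_\sigma$,

$$(1-\rho)\|x_n-z\|\varphi(\|x_n-z\|)\le c\,|\langle Dz,J_\varphi(x_n-z)\rangle|-\langle Gz,J_\varphi(x_n-z)\rangle.$$

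Along that subsequence the right side has a nonpositive limit, by (11) and (8). Hence $x_n\to z_\sigma$. □

We turn to tangential approach.

**Theorem 3.2** *In the setting of Theorem 3.1, assume one of the following:*

(a) *$E$ is a Hilbert space and $\alpha=1$;*

(b) *$E$ is two-dimensional, smooth and strictly convex, and $J$ is $\alpha$-Hölder continuous on bounded sets, where $0<\alpha\le1$.*

*Then*

$$\mathcal H^\theta(\mathcal E_{1+\alpha\theta})=0,\qquad0<\theta\le1.$$

*In particular, for almost every $\sigma\in\Lambda$, $x_{s,t}\to z_\sigma$ in norm as $(s,t)\to(\sigma,0)$ with $|s-\sigma|^{1+\alpha}=O(t)$.*

Case (b) includes $\ell_p^2$, $1<p<\infty$, with $\alpha=\min\{p-1,1\}$.

*Proof* Put $\gamma=1+\alpha\theta$. It suffices to consider $\mathcal E_\gamma\setminus N$. We split this set into countably many pieces. For each piece, the parameters responsible for divergence will lie in its complementary intervals, and a variation estimate will limit the effect of each interval.

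Step 1. A bounded sequence witnessing divergence.

Fix $\sigma\in\mathcal E_\gamma\setminus N$. There are a rational $\varepsilon\in(0,1)$ and an admissible sequence with $\|x_{s_n,t_n}-z_\sigma\|>\varepsilon$. By Theorem 3.1, $t_n<|s_n-\sigma|$ for large $n$, and $x_{s_n,|s_n-\sigma|}\to z_\sigma$. By continuity, we may increase $t_n$, keeping it below $|s_n-\sigma|$, until the distance to $z_\sigma$ equals $\varepsilon$. This preserves admissibility.

Using Remark 2.1 and passing to a subsequence, we obtain $(\mu_n,\tau_n)\to(\sigma,0)$ and an integer $c$ such that $x_n=u(\mu_n,\tau_n)$ satisfies

$$|\mu_n-\sigma|^\gamma\le c\tau_n,\qquad\|x_n-z_\sigma\|=\varepsilon,\qquad x_n\rightharpoonup y_\sigma\in F_\sigma.\tag{12}$$

In both cases $J$ itself is weakly sequentially continuous. Thus (5) and (8) give

$$\liminf_{n\to\infty}\langle Gx_n,J(x_n-z_\sigma)\rangle\ge(1-\rho)\varepsilon^2=:2\kappa.$$

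We fix one such sequence for each $\sigma$.

Step 2. A countable decomposition.

Write

$$b_\nu=Dz_\nu,\qquad L_\nu(x)=\langle b_\nu,J(x-z_\nu)\rangle.$$

Split $\mathcal E_\gamma\setminus N$ into countably many sets $Z$ on which $\varepsilon$ and $c$ are constant and, for some $a,R>0$,

$$\nu(1-\nu)\ge a,\qquad\|z_\nu\|+1\le R,\qquad\|b_\nu\|\le R\qquad(\nu\in Z).$$

The mapping $G$ is bounded on bounded sets, $J$ is uniformly continuous on bounded sets, and $\{z_\nu\}$ is separable. After a further countable subdivision, we may therefore assume that

$$|\langle Gx,J(x-z_\nu)-J(x-z_\sigma)\rangle|\le\kappa/2$$

for all $\nu,\sigma\in Z$ and all $x\in C$ with $\|x\|\le R$. By Step 1 and (6), the sequence attached to any $\sigma\in Z$ satisfies, for large $n$,

$$\kappa\tau_n\le(\mu_n-\nu)L_\nu(x_n),\quad\forall\nu\in Z.\tag{13}$$

We claim that, after one more countable subdivision if necessary, there is a bounded nondecreasing function $V:Z\to\mathbb R$ such that

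$$L_\nu(x)-L_{\nu'}(x)\le\big(V(\nu')-V(\nu)\big)^\alpha\tag{14}$$

whenever $\nu<\nu'$ belong to $Z$, $\|x\|\le R$ and $L_\nu(x)>0>L_{\nu'}(x)$.

Step 3. Proof of (14) in case (a).

Let $\nu<\nu'$ belong to $Z$, and put $d=z_{\nu'}-z_\nu$. Then

$$d-(\nu'-\nu)b_\nu=\nu'(Sz_{\nu'}-Sz_\nu)+(1-\nu')(Tz_{\nu'}-Tz_\nu).$$

By the Hilbert space identity for convex combinations, the squared norm of the right side is at most $\|d\|^2-\nu'(1-\nu')\|b_{\nu'}-b_\nu\|^2$. Expanding the left side gives

$$a\|b_{\nu'}-b_\nu\|^2\le2(\nu'-\nu)\langle b_\nu,z_{\nu'}-z_\nu\rangle.\tag{15}$$

Take $\nu_0<\dots<\nu_m$ in $Z$, and abbreviate $b_i=b_{\nu_i}$ and $z_i=z_{\nu_i}$. Put

$$w_i=\langle b_{i-1},z_i-z_{i-1}\rangle,\qquad W=\sum_iw_i,\qquad B=\sum_i\|b_i-b_{i-1}\|.$$

By (15), $w_i\ge0$, and the Cauchy–Schwarz inequality gives $aB^2\le2W$. On the other hand, summing the identities

$$\langle b_i,z_i\rangle-\langle b_{i-1},z_{i-1}\rangle=w_i+\langle b_i-b_{i-1},z_i\rangle$$

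gives $W\le2R^2+RB$. Hence $B$ and $W$ are bounded independently of the chain. The same identities show that the variation of $\langle b_i,z_i\rangle$ is at most $W+RB$.

Thus $\nu\mapsto b_\nu$ and $\nu\mapsto\langle b_\nu,z_\nu\rangle$ have bounded variation on $Z$. Let $V(\nu)$ be $R$ times the variation of the first function on $Z\cap(0,\nu]$, plus the variation of the second. Since $L_\nu(x)=\langle b_\nu,x\rangle-\langle b_\nu,z_\nu\rangle$, inequality (14) follows.

Step 4. Proof of (14) in case (b).

Let $\nu\in Z$. By (13), $b_\nu\ne0$. The mapping $J:E\to E^*$ is a continuous bijection with $J(\lambda v)=\lambda Jv$ for all real $\lambda$. Hence the zero set of $L_\nu$ is a line through $z_\nu$, and $L_\nu$ has opposite signs on its two sides.

By (11), this line contains $y_\nu$. The convergence in (12) is now strong, so $y_\nu\ne z_\nu$. Strict convexity implies that $F_\nu$ is convex, and therefore $[z_\nu,y_\nu]\subset F_\nu$.

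After a countable subdivision, there are linear coordinates $(\xi,\eta)$ and numbers $\xi_0<\xi_1$, common to all $\nu\in Z$, with the following properties:

- the $\xi$-projection of $[z_\nu,y_\nu]$ contains $[\xi_0,\xi_1]$;
- the line $L_\nu=0$ is the graph of an affine function $g_\nu$, and $L_\nu>0$ above it.

Indeed, it suffices to use rational $\xi_0,\xi_1$ and the signed permutations of one coordinate system.

For $\nu<\nu'$, inequality (6) gives $L_\nu\ge0$ on $F_{\nu'}$. Hence $g_\nu(\xi_i)\le g_{\nu'}(\xi_i)$ for $i=0,1$. Consequently, $V_0(\nu)=g_\nu(\xi_0)+g_\nu(\xi_1)$ is bounded and nondecreasing.

If $x=(\xi,\eta)$ is as in (14), then $g_\nu(\xi)<\eta<g_{\nu'}(\xi)$. Since $g_{\nu'}-g_\nu$ is affine and $\xi$ is bounded, the distance from $x$ to either line is at most a fixed multiple of $V_0(\nu')-V_0(\nu)$. Hölder continuity of $J$ now gives (14), with $V$ a suitable multiple of $V_0$.

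Step 5. $\mathcal H^\theta(Z)=0$.

Extend $V$ to a bounded nondecreasing function on $\mathbb R$. Let $(e_j,e_j')$ be the bounded components of $\mathbb R\setminus\overline Z$, and put

$$m_j=V(e_j'+)-V(e_j-).$$

Each point belongs to at most two of the intervals $[e_j,e_j']$, so $\sum_jm_j<\infty$.

Discard the countably many endpoints of components of $\mathbb R\setminus\overline Z$, and let $\sigma$ be a remaining point of $Z$. Since $|L_\nu(x_n)|\le2R^2$, inequality (13) shows that $\mu_n\notin\overline Z$ for large $n$. As $\mu_n\to\sigma$, we eventually have $\mu_n\in(e_{j_n},e_{j_n}')$, and each index occurs only finitely often.

Fix a large $n$. For $\nu<\mu_n<\nu'$ with $\nu,\nu'\in Z$, inequality (13) gives $L_\nu(x_n)>0>L_{\nu'}(x_n)$. Thus (13) and (14) imply

$$\kappa\tau_n\le\min\{\mu_n-\nu,\ \nu'-\mu_n\}\,\big(V(\nu')-V(\nu)\big)^\alpha.$$

Letting $\nu\to e_{j_n}$ and $\nu'\to e_{j_n}'$ within $Z$, we obtain

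$$\kappa\tau_n\le\operatorname{dist}(\mu_n,Z)\,m_{j_n}^\alpha\le|\mu_n-\sigma|\,m_{j_n}^\alpha.$$

Together with (12), this yields $|\mu_n-\sigma|\le r_{j_n}$, where

$$r_j^\theta=(c/\kappa)^{1/\alpha}m_j.$$

Hence $\sigma$ lies within $r_j$ of $\{e_j,e_j'\}$ for infinitely many $j$. Since $\sum_jr_j^\theta<\infty$, the set of all such points is $\mathcal H^\theta$-null. □

For a null sequence $\{t_n\}$, the theorem of [3] provides an unspecified null sequence $\{s_n\}$ with $x_{s_n,t_n}\to x^*$. In a Hilbert space one can take $s_n=t_n$ for the pair $(S,T_\sigma)$, for almost every $\sigma\in\Lambda$.

**Corollary 3.1** *Let $E$ be a Hilbert space. For almost every $\sigma\in\Lambda$, the following holds when $T$ is replaced by $T_\sigma$ in (1) and (2): VI (2) is solvable, and the net converges in norm to the solution of (3) as $(s,t)\to(0,0)$ with $s=O(t)$.*

*Proof* Let $\sigma\in\Lambda\setminus(N\cup\mathcal E_2)$. With $\mu,\tau$ as in (4), the new net is $u(\mu',\tau)$, where $\mu'=\sigma+(1-\sigma)\mu$. Since $|\mu'-\sigma|^2\le s^2=O(\tau)$, it converges to $z_\sigma$. We have $(I-S)z_\sigma=-(1-\sigma)Dz_\sigma$, so by (11), $z_\sigma$ solves (2) with equality. By (8), it solves (3). □

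We now show that Theorems 3.1 and 3.2 are sharp. Let

$$E_0=\Big(\sum_{m\ge1}\ell^2_{1+1/m}\Big)_{\ell_2}.$$

This space is isomorphic to $\ell_2$. Its normalized duality mapping acts continuously on each two-dimensional summand separately, so it is weakly sequentially continuous. Thus Theorem 3.1 applies to $E_0$.

**Theorem 3.3** *Let $1<p<\infty$ and let $\psi$ be an approach function. In each case below, there are a closed convex set $C\ni0$ and nonexpansive mappings $S,T:C\to C$ such that, with $f=0$, the net is bounded, $\Lambda=(0,1)$, and the stated conclusion holds.*

(a) *If $E=\mathbb R$, then $\mathcal E_1$ is any prescribed countable subset of $(0,1)$.*

(b) *If $E=\ell_p^2$, $\alpha=\min\{p-1,1\}$, $0<\theta\le1$ and $\psi(r)=o(r^{1+\alpha\theta})$, then $\mathcal H^\theta(\mathcal E(\psi))>0$.*

(c) *If $E=\ell_p$ and $\psi(r)=o(r^{\min\{p,\,1+2/p\}})$, then $\mathcal E(\psi)$ contains almost every point of $(0,1)$.*

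(d) *If $E=E_0$ and $\psi(r)=o(r)$, then $\mathcal E(\psi)$ contains almost every point of $(0,1)$.*

*In (a) and (b), $C$ can be taken compact.*

*Proof* Step 1. Proof of (a).

Enumerate the prescribed set as $\{\sigma_j\}$, and put $H=1+\sum_j2^{-j}$. Define a nondecreasing $1$-Lipschitz surjection $m:[0,H]\to[0,1]$ by

$$m^{-1}(\sigma)=\Big[\sigma+\sum_{\sigma_j<\sigma}2^{-j},\ \sigma+\sum_{\sigma_j\le\sigma}2^{-j}\Big].$$

Then $T=I-m$ and $S=T+1$ are nonexpansive self-mappings of $[0,H]$, and (4) reads $m(x)+\tau x=\mu$.

Each $x\in F_\sigma=m^{-1}(\sigma)$ equals $u(\sigma+\tau x,\tau)$ for small $\tau$. Hence every $\sigma_j$ belongs to $\mathcal E_1$. For other $\sigma$, the set $F_\sigma$ is a singleton, and compactness gives convergence.

Step 2. A Cantor set.

Fix positive numbers $\varepsilon_j$ with $\sum_j\varepsilon_j\le1/8$, and start with $[0,1]$. At stage $j$, divide the remaining set into closed pieces of a common length $r_j$. From each piece remove the concentric open interval of length $\varepsilon_jr_j$. We call these intervals the gaps of stage $j$. There are at most $1/r_j$ of them, and $r_j$ may be chosen as small as we please.

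The limiting compact set $K$ has measure at least $1-\sum_j\varepsilon_j$. For every $\sigma\in K$ and every $j$, some gap of stage $j$ lies in $[\sigma-r_j,\sigma+r_j]$.

We shall apply Lemma 2.3 to the gaps, using the same parameters $\beta,h$ for all gaps of one stage. Denote the resulting value of $\beta\delta k(h)$ at stage $j$ by $\tau_j$, so that $\tau_j\le r_j$. In each case we shall arrange that

$$\psi(2r_j)\le\tau_j.\tag{16}$$

For $\sigma\in K\cap(0,1)$, Lemma 2.3(ii) then supplies parameters $(\mu_j,\tau_j)$ with $|\mu_j-\sigma|\le r_j$. By Remark 2.1, $|s_j-\sigma|\le2r_j$, and by (16) this sequence is $\psi$-admissible.

Step 3. Proof of (b).

Suppose first that $\theta=1$. Apply Lemma 2.3 to all the gaps, with $\beta=1/2$ and $h=\varepsilon_jr_j$ at stage $j$. By (9),

$$\tau_j\ge\tfrac14(\varepsilon_jr_j)^{1+\alpha},$$

so (16) holds if the $r_j$ are small enough.

If $\theta<1$, take instead the symmetric Cantor set $K$ with ratio $q=2^{-1/\theta}$. It satisfies $\mathcal H^\theta(K)>0$ (see [13]). Choose a rapidly decreasing sequence $r_j$ of powers of $q$. The construction of $K$ has $r_j^{-\theta}$ intervals of length $r_j$, and we use their central gaps, of length $(1-2q)r_j$, as the gaps of stage $j$.

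Take $\beta=1/2$ and $h=\varepsilon_jr_j^\theta$. For small $r_j$ the hypotheses of Lemma 2.3 hold, and so does (16), because

$$\tau_j\ge\tfrac14(1-2q)\varepsilon_j^\alpha r_j^{1+\alpha\theta}.$$

In either case, let $\sigma\in K\cap(0,1)$. The first coordinate of the net is $1/2$ along the sequence of Step 2. By Lemma 2.3(i), it is $0$ along a nontangential sequence. Hence $\sigma\in\mathcal E(\psi)$.

Step 4. Divergence on $K$ in (c) and (d).

We use the set $K$ of Step 2. For (c) with $p\le2$, Step 3 with $\theta=1$ already gives an example. In the remaining cases we distribute the gaps among infinitely many planes.

For (c) with $p>2$, use one copy of $X_p$ for each gap, with $\beta=h=\varepsilon_jr_j^{1/p}$ at stage $j$. Then

$$\tau_j\ge\tfrac12\varepsilon_j^3r_j^{1+2/p},$$

so (16) can be arranged. The $\ell_p$-sum of these planes is isometric to $\ell_p$. The heights $H_i$ of the rectangles satisfy $\sum_iH_i^p\le5^p\sum_j\varepsilon_j^p\le1$.

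For (d), place all gaps of stage $j$ in one summand $X_{1+1/m_j}$, with $\beta=\varepsilon_j$ and $h=\varepsilon_jr_j$. First choose $r_j$ so that $\psi(2r_j)\le\varepsilon_j^2r_j/4$. Then choose $m_j>m_{j-1}$ so large that $k(h)=h^{1/m_j}\ge1/2$. This gives (16), and the heights satisfy $\sum_jH_j\le5\sum_j\varepsilon_j\le1$. In the unused summands take the set $\{0\}$.

In both cases let $C$ consist of the elements of $E$ whose components lie in the chosen sets, and let $S,T$ act componentwise. Since $T0=0$ and $\|S0\|\le1$, these are well-defined nonexpansive self-mappings of $C$. The net is also obtained componentwise.

Each $\mu\in(0,1)$ belongs to at most one gap. Use Lemma 2.3(i) in the planes that do not carry this gap, and any fixed point of $T_\mu$ in the remaining compact rectangle. This produces a point of $F_\mu$ of norm at most $2$.

For $\sigma\in K\cap(0,1)$, the point $u(\mu_j,\tau_j)$ has a component of norm at least $1/2$ in a summand whose index tends to infinity. It therefore cannot converge in norm, and $\sigma\in\mathcal E(\psi)$.

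Step 5. Passage to full measure.

For each $l\ge1$, carry out Step 4 with $\sum_j\varepsilon_j\le2^{-l-3}$, using disjoint families of summands for different $l$. Replace the $l$th set by $2^{-l}C$ and its mappings by $2^{-l}S(2^l\cdot)$ and $2^{-l}T(2^l\cdot)$. Since $f=0$, this multiplies its net by $2^{-l}$.

Now take the direct sum over $l$. Every $F_\mu$ still contains a point of norm at most $2$, so $\Lambda=(0,1)$, and the net is bounded by (7) with $\nu=\mu$. The exceptional set contains the exceptional set of each summand. It therefore has full measure. □

**Remark 3.1** Since $\min\{p,1+2/p\}<2$ for $p\ne2$, almost everywhere convergence under $|s-\sigma|^2=O(t)$ holds for all data in $\ell_p$ if and only if $p=2$. By Theorem 3.3(d), an equivalent renorming of $\ell_2$ can destroy the almost everywhere theorem for every $\psi(r)=o(r)$ while preserving weak continuity of the duality mapping.

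We have not determined the critical exponent of the infinite-dimensional space $\ell_p$ for $p\ne2$. Theorems 3.1 and 3.3 place it between $1$ and $\min\{p,1+2/p\}$.

## References

1. Moudafi, A, Maingé, P-E: Towards viscosity approximations of hierarchical fixed-point problems. Fixed Point Theory Appl. **2006**, Article ID 95453 (2006)
2. Lu, XW, Xu, HK, Yin, XM: Hybrid methods for a class of monotone variational inequalities. Nonlinear Anal. **71**, 1032-1041 (2009)
3. Wang, YQ, Xu, HK: Hybrid method for a class of accretive variational inequalities involving nonexpansive mappings. J. Inequal. Appl. **2014**, 217 (2014)
4. Cianciaruso, F, Colao, V, Muglia, L, Xu, HK: On an implicit hierarchical fixed point approach to variational inequalities. Bull. Aust. Math. Soc. **80**, 117-124 (2009)
5. Wang, X, Bauschke, HH: Compositions and averages of two resolvents: relative geometry of fixed points sets and a partial answer to a question by C. Byrne. arXiv:1003.4793 (2010)
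6. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82-90 (1967)
7. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
8. Alber, Y, Ryazantseva, I: Nonlinear Ill-Posed Problems of Monotone Type. Springer, Dordrecht (2006)
9. Fatou, P: Séries trigonométriques et séries de Taylor. Acta Math. **30**, 335-400 (1906)
10. Littlewood, JE: On a theorem of Fatou. J. Lond. Math. Soc. **2**, 172-176 (1927)
11. Nagel, A, Rudin, W, Shapiro, JH: Tangential boundary behavior of functions in Dirichlet-type spaces. Ann. Math. **116**, 331-360 (1982)
12. Young, WH: On the distinction of right and left at points of discontinuity. Q. J. Pure Appl. Math. **39**, 67-83 (1907)
13. Falconer, KJ: The Geometry of Fractal Sets. Cambridge University Press, Cambridge (1985)
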